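# Linear entropy inequalities determine the information of common ancestors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong dependence among observed variables forces common ancestors in every Bayesian net that contains them. Steudel and Ay bounded the information carried by these ancestors by a linear combination of entropies, but their bound can be far from the truth. We show that linear bounds become exact once several reference variables are allowed. For every distribution on finite alphabets, the least information that the common ancestors must carry is the supremum of linear entropy bounds, each valid for all finite Bayesian nets whatever their alphabets. The references and coefficients depend on the distribution and on the desired accuracy. For two observations this is a dual formula for Wyner's common information. We prove the analogous formula for maximal redundancy, and hence for the Gray–Wyner region. Both results rest on a comparison theorem that recovers a probability distribution from the limiting entropies of an unknown system.

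## 1 Introduction

A causal hypothesis is usually expressed by a directed acyclic graph (DAG) and linked to data by the Markov condition [1]. When only part of a system is observed, many graphs fit the data, and one asks what they have in common. For two dependent observations, Reichenbach's principle [2] says that they share an ancestor. Here every node counts as its own ancestor.

Steudel and Ay [3] made this principle quantitative. Suppose that a Bayesian net contains $O=(O_1,\dots,O_n)$, and let $A$ be the set of nodes that are ancestors of more than $c$ observations, where $1\le c<n$. Then

$$H(A)\ \ge\ \frac1{n-c}\Big(\sum_{j=1}^n H(O_j)-c\,H(O)\Big). \tag{1}$$

More generally, they bounded $I(Y:A)$ for a *reference* $Y$, a variable that depends on the system only through $O$.

Inequality (1) is linear in entropies and does not refer to the alphabets. It can also be far from sharp. For two fair bits that differ with probability $1/4$ it gives $0.19$ bits, while the least possible value of $I(O:A)$ is Wyner's common information [4], $0.61$ bits. For the uniform distribution on $\{100,010,001\}$ and $c=2$, its right side is negative, although a common ancestor of all three bits is necessary [5]. Such losses might seem to be the price of working with entropies. We show that they disappear when several references are used.

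**Exact common cause principle (informal version).** *Consider observations and a reference $Y$ on finite alphabets. The least information about $Y$ that their common ancestors must carry can be certified, to any accuracy, by adjoining finitely many further references and evaluating one linear entropy inequality that holds in all finite Bayesian nets.*

The difficulty is that a linear inequality sees neither alphabets nor scale. Whatever it proves about the given distribution, it also proves about every system whose entropies are nearly proportional to the given ones. Such a system comes with no decomposition into samples. We show that suitable references nevertheless allow one to define the distribution of a "single sample" of it, and that this distribution bounds its entropies with the correct constant.

Section 2 states this comparison theorem. Section 3 applies it to common ancestors. Section 4 treats redundancy, common information and strings. Earlier work is discussed in Section 5, and the longer proofs are in the appendices.

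## 2 Limits of mutual information and copies

All random variables take finitely many values, and logarithms have base 2. The arguments of mutual information may overlap, so that $H(X|Z)=I(X:X|Z)$. A *linear form* is a real linear combination of joint entropies, without a constant term.

**Definition 1 (limit measure).** Fix a finite set of variable names. A *limit measure* $\hat I$ is a pointwise limit in $[0,\infty]$ of the functions $I(\cdot:\cdot\,|\,\cdot)/N$, taken along a sequence of joint distributions and numbers $N>0$. The alphabets may vary along the sequence. We put $\hat H(X|Z)=\hat I(X:X|Z)$, and write $X\preceq Z$ if $\hat H(X|Z)=0$.

Apart from infinite values, these are measures of mutual information in the sense of [3]. They obey every inequality between sums of conditional informations that holds for all random variables. Independence under $\hat I$ means that the corresponding informations vanish. The limit measures on given names form a compact set. Whenever we add variables to a sequence, we pass to a subsequence on which all limits exist.

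A *template* is a finite family of named random variables with a fixed joint distribution. A limit measure is *true* on a template if it equals the template's mutual information there.

**Definition 2 (admissible measure).** Let $\mathcal B$ be a template and $\mathcal H$ a finite set of further names, called hidden. A limit measure on $\mathcal B\cup\mathcal H$ is *admissible* if, for every template $\mathcal T\supseteq\mathcal B$, it extends to a limit measure on $\mathcal T\cup\mathcal H$ that is true on $\mathcal T$.

By redrawing $\mathcal H$ from its conditional distribution given $\mathcal B$, we can always arrange that $\hat I(\mathcal H:\mathcal T|\mathcal B)=0$. The next lemma turns statements about admissible measures into linear inequalities.

**Lemma 3 (separation).** *Let $\phi$ be a linear combination of terms $I(X:X')$ with $X\subseteq\mathcal B$ and $X'\subseteq\mathcal H$. Let $\delta$ be a sum of conditional informations on $\mathcal B\cup\mathcal H$ that vanishes for some extension of $\mathcal B$ by random variables $\mathcal H$. Suppose that $\phi\ge a$ for every admissible measure with $\delta=0$.*

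*Then for every $\varepsilon>0$ there are a template $\mathcal T\supseteq\mathcal B$, a linear form $L$ on its names and $\kappa\ge0$ such that $L(\mathcal T)\ge a-\varepsilon$, and $L\le\phi+\kappa\delta$ for all random variables.*

Proof: For each $\mathcal T$, consider the limit measures on $\mathcal B\cup\mathcal H$ that have $\delta=0$ and $\phi\le a-\varepsilon$ and extend to a measure true on $\mathcal T$. These sets are compact and have empty intersection. Finitely many templates can be joined over $\mathcal B$, so the set is empty for some $\mathcal T$.

For arbitrary random variables with names $\mathcal T\cup\mathcal H$, form the vectors $(\mathbf h,\phi+s,\delta+s')$. Here $\mathbf h$ lists the joint entropies on $\mathcal T$, and $s,s'\ge0$. These vectors add under independent products, so the closure of their positive multiples is a convex cone. By the choice of $\mathcal T$, this cone does not contain $(\mathbf h(\mathcal T),a-\varepsilon,0)$.

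A separating hyperplane gives a universal inequality $L\le\alpha\phi+\kappa\delta$ with $\alpha,\kappa\ge0$ and $L(\mathcal T)>\alpha(a-\varepsilon)$. The extension with $\delta=0$ rules out $\alpha=0$. Divide by $\alpha$. $\Box$

We shall examine admissible measures by copying variables, an operation that goes back to Zhang and Yeung [6].

**Definition 4 (copy scheme).** Start with the names of a template $\mathcal D\supseteq\mathcal B$ and of $\mathcal H$. A *step* selects two disjoint families $F$ and $B$ of present names and adds a copy $F'$ of $F$. The family $B$ is its *base*. A *scheme* is a finite sequence of steps. Its *data variables* are the members of $\mathcal D$ and their iterated copies, each with the template alphabet of its original.

(i) A limit measure *follows* the scheme if it is true on $\mathcal D$, satisfies $\hat I(\mathcal H:\mathcal D|\mathcal B)=0$, and at every step takes the same values on $(B,F')$ as on $(B,F)$ and satisfies $\hat I(F':\text{earlier names}\,|B)=0$.

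(ii) A distribution $\mu$ of the data variables *follows* the scheme if it has the template law on $\mathcal D$, and at every step gives the data in $(B,F')$ the same law as the data in $(B,F)$.

For random variables, a step is *carried out* by drawing $F'$ from the conditional law of $F$ given $B$, independently of everything else present. Note that (ii) imposes no independence on $\mu$.

**Theorem 5 (comparison with a single sample).** *For every admissible measure and every scheme, there are an extension $\hat I$ of the measure and a distribution $\mu$, both following the scheme, such that*

$$\hat H(T|\Pi)\ \le\ H_\mu(T|\Pi) \tag{2}$$

*for every data variable $T$ and every family $\Pi$ of data variables.*

The proof is given in Appendices A–C. If each data variable were a string of $N$ samples, one could take for $\mu$ the joint law at a random position, and (2) would be subadditivity of entropy. The theorem provides $\mu$ without assuming that there are positions.

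## 3 The information of common ancestors

Let $\mathcal K$ be a family of subsets of $[n]$ that is closed under taking subsets, contains all singletons and does not contain $[n]$. It lists the groups of observations whose common ancestors are not counted. Inequality (1) concerns $\mathcal K=\{S:|S|\le c\}$.

**Definition 6 (ancestral information).** A *DAG-model* of $(O,Y)$ is a Bayesian net that contains $O_1,\dots,O_n$ with their given law, together with $Y$ drawn from $p(y|o)$ independently of the other nodes. The *reach* of a node is the set of $j$ for which it is an ancestor of $O_j$. Let $A$ be the set of nodes whose reach is not in $\mathcal K$, and put

$$C_{\mathcal K}(O,Y)=\inf\ I(Y:A),$$

where the infimum is over all DAG-models.

Let $\mathcal M$ be the set of laws of $O$ that arise from independent sources $U=(U_S)_{S\in\mathcal K}$ when each $O_j$ is a function of $(U_S)_{S\ni j}$. For a law $Q$ of $O$, write $H_Q(Y)$ for the entropy of $Y$ under $Q(o)p(y|o)$. For arbitrary random variables $O,Y,A,U$, define the *defect*

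$$\delta=\Big[H(A)+\sum_S H(U_S)-H(A,U)\Big]+\sum_j H\big(O_j\,|\,A,(U_S)_{S\ni j}\big)+I(Y:A,U\,|\,O). \tag{3}$$

**Lemma 7 (source form).** *Every DAG-model can be extended by variables $U$ with $\delta=0$. If $P$ is the law of $O$, then*

$$C_{\mathcal K}(O,Y)=\min\Big\{H(Y)-\sum_a p_aH_{Q_a}(Y)\ :\ P=\sum_a p_aQ_a,\ Q_a\in\mathcal M\Big\}, \tag{4}$$

*where the minimum is over finite mixtures.*

Proof: The set $A$ contains the parents of all its members. Write every other node as a function of its parents and an independent noise variable, and let $U_S$ collect the noises of the nodes of reach $S$. Then $\delta=0$, and the law of $O$ given $A=a$ lies in $\mathcal M$.

Conversely, a mixture is realized by a root $A$ pointing to all observations, together with roots $U_S$ that each list one source value for every $a$. By Carathéodory's theorem the source alphabets can be bounded, so $\mathcal M$ is compact [7]. The convex hull of $\{(Q,H_Q(Y)):Q\in\mathcal M\}$ is therefore compact, and the minimum exists. $\Box$

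The following is our main result.

**Theorem 8 (exact linear bounds on ancestral information).** *Let $O$ and $Y$ have finite alphabets, and let $\varepsilon>0$. There are finitely many further references $Z$, a linear form $L$ and a constant $\kappa\ge0$ such that*

$$L(O,Y,Z)\ \ge\ C_{\mathcal K}(O,Y)-\varepsilon,$$

*while all random variables $O',Y',Z',A',U'$ on any finite alphabets satisfy*

$$L(O',Y',Z')\ \le\ I(Y':A')+\kappa\,\delta(O',Y',A',U'). \tag{5}$$

*In particular, $I(Y':A')\ge L(O',Y',Z')$ in every DAG-model of every $(O',Y')$, for every choice of $Z'$.*

The proof is given in Appendix D. Thus $C_{\mathcal K}$, defined as a minimum over explanations, is also a supremum of universal linear bounds. The same quantity is the exact limit of inequalities such as (1), which bound the entropy of the ancestors.

**Corollary 9 (best linear bound on the entropy of common ancestors).** *Consider all linear forms $L$ such that $H(A')\ge L(O',Z')$ holds in every finite Bayesian net and for all references $Z'$. The supremum of $L(O,Z)$, over these forms and all references $Z$, equals $C_{\mathcal K}(O,O)$.*

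Proof: Theorem 8 with $Y=O$ and $Y'=O'$ shows that the supremum is at least $C_{\mathcal K}(O,O)$.

For the converse, take an optimal mixture in (4) and a rate $R>I(O:A)$. The soft covering lemma [4, 8] provides lists of at most $2^{NR}$ sequences $(a_1,\dots,a_N)$ such that the uniform mixture of the laws $Q_{a_1}\otimes\dots\otimes Q_{a_N}$ approaches $P^{\otimes N}$ in total variation. This mixture has a DAG-model with $H(A')\le NR$. Adjoin $Z$ sample by sample. The entropies divided by $N$ converge to those of $(O,Z)$, so $L(O,Z)\le R$. $\Box$

## 4 Redundancy and common information

The argument of [3] compares the information that a reference has about the parts of $O$ with its information about the whole. For weights $\lambda_S\ge0$, define the *maximal redundancy*

$$R_\lambda(O)=\sup_W\Big[\sum_{S\subseteq[n]}\lambda_S\,I(W:O_S)-I(W:O)\Big].$$

With weight $1/c$ on each singleton, the bracket is the function $r_c(W)$ of [3]. Any one reference gives a lower bound on $R_\lambda$. An upper bound has to control all references at once, and linear inequalities achieve this too.

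**Theorem 10 (exact linear bounds on redundancy).** *Let $O$ have a finite alphabet, let $\lambda_S\ge0$ and let $\varepsilon>0$. There are finitely many references $Z$ and a linear form $L$ such that*

$$L(O,Z)\le R_\lambda(O)+\varepsilon,\qquad\text{while}\qquad R_\lambda(O')\le L(O',Z')$$

*for all random variables $O',Z'$ on any finite alphabets.*

The proof is given in Appendix E. We now spell out some consequences of the two theorems.

### 4.1 Common information of discrete random variables

**(a)** For $n=2$, the set $\mathcal M$ consists of the product laws. Hence $C_{\mathcal K}(O,O)$ is Wyner's common information, the minimum of $I(O_1,O_2:A)$ over all $A$ that make $O_1$ and $O_2$ conditionally independent. Theorem 8 expresses it as a supremum of universal linear lower bounds. The familiar bound $I(O_1:O_2)$ is the simplest of them.

**(b)** The Gray–Wyner region [9] has the supporting values
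$$\min_W\Big[I(W:O)+\sum_j\lambda_jH(O_j|W)\Big]=\sum_j\lambda_jH(O_j)-R_\lambda(O).$$
By Theorem 10, each is a supremum of universal linear bounds.

**(c)** Hypercontractivity inequalities are equivalent to statements of the form $R_\lambda(O)=0$ [10]. For a distribution on finite alphabets, each such statement is therefore an instance of a universal linear entropy inequality, up to an arbitrarily small additive error.

**(d)** Take $Y=(S,O_S)$ with $S$ an independent random subset. Then $I(Y:A)$ is an arbitrary convex combination of the values $I(O_S:A)$. Theorem 8 thus determines the optimal trade-off between what the ancestors must know about different parts of the system.

**(e)** By (4), $C_{\mathcal K}(O,O)=0$ exactly when $P\in\mathcal M$. So whenever a common ancestor is necessary, as in the three-bit example of the introduction, some linear inequality with references proves it.

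### 4.2 Common ancestors of strings

Causal models can also be formulated for individual strings [11, 3]. Define mutual information and the defect (3) by replacing joint entropies with Kolmogorov complexities. On sampled data, the algorithmic and statistical answers agree.

**Corollary 11 (ancestral information of sampled strings).** *Let the strings $o_1,\dots,o_n,y$ record $N$ independent samples of $(O,Y)$. For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds with probability tending to one. The minimum of $I(y:a)/N$, over strings $a$ and $(u_S)$ of length at most $N^2$ with defect at most $\gamma N$, is within $\varepsilon$ of $C_{\mathcal K}(O,Y)$.*

Proof: Every universal linear entropy inequality holds for Kolmogorov complexities up to an error logarithmic in the lengths [12]. The complexity of $N$ independent samples of a variable $X$ is $NH(X)+o(N)$ in probability [13]. Apply Theorem 8 with $\varepsilon/3$, sample $Z$ along with $(O,Y)$, and choose $\gamma$ with $\kappa\gamma\le\varepsilon/3$. Then (5) gives the lower bound. Sampling an optimal DAG-model gives the upper bound. $\Box$

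## 5 Discussion

We have shown that, on finite alphabets, linear entropy inequalities with references determine both the least information of common ancestors and the maximal redundancy.

Entropic constraints stronger than (1) were found by Fritz [14], by Chaves, Luft and Gross [15] and by Weilenmann and Colbeck [16]. Chaves [17] showed that entropic inequalities, after mixing with a classical distribution, detect every contextual correlation in the dichotomic cycle scenarios. The inflation method of Wolfe, Spekkens and Fritz [5] was proved asymptotically complete for causal compatibility by Navascués and Wolfe [18], using inequalities in probabilities on fixed alphabets. Non-Shannon inequalities are known to certify a gap between mutual and common information [19, 20, 21]. Li [22] showed that exact independence statements can define distributions, whereas linear inequalities require stability under rescaling and small errors. The entropies attainable by adjoining a variable to a pair are studied as extension profiles in [23]. We know of no earlier formula that recovers the value of Wyner's common information, or the Gray–Wyner region, from universal linear inequalities.

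Several ingredients of the proofs are borrowed. Lemma 12 adapts the argument of [19, 20]. Appendix D uses the inflation of [5] and the empirical distribution of an inflated array, as in [18]. Lemma 15 uses random binning, and Appendix E uses the pinning idea of [24]. The new part is the recovery of a distribution from a limit measure, with the sharp comparison (2).

The results are existence theorems. The number of references is very large, the coefficients come from a separation argument, and we do not claim that $\varepsilon=0$ can be attained. Theorem 8 concerns common ancestors only, and not constraints that arise from mediation by observed variables. It remains open whether a system that matches the entropies of sufficiently many references must itself be close to a sequence of independent samples.

## A Separators and independent probes

Call a triple $(X,X',Z)$ in a template *$k$-separated* if the template contains variables $C_1,\dots,C_k$ that are independent given $Z$ and satisfy $I(X:X'|C_j,Z)=0$ for every $j$. This notion is symmetric in $X$ and $X'$.

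**Lemma 12 (separators).**

*(i) Suppose that, given each value of $Z$, the variables $X$ and $X'$ indicate events $\mathsf A\supseteq\mathsf B$ with $\Pr(\mathsf B)\le(\Pr(\mathsf A)/k)^k$. Then the template can be enlarged so that the triple is $k$-separated.*

*(ii) Take a sequence of distributions whose limit is true on a template. Suppose that, in every member of the sequence, $(X,X',Z)$ has the same law as a fixed $k$-separated triple of that template. Then every further variable $W$ satisfies*

$$k\,\hat I(W:X|Z)\ \le\ \hat I(W:X,X'|Z)+k\,\hat I(W:X|X',Z). \tag{6}$$

Proof: (i) Take $k$ independent events of probability $\Pr(\mathsf A)/k$. Their intersection has probability at least $\Pr(\mathsf B)$, and their union has probability at most $\Pr(\mathsf A)$. They can therefore be coupled with $\mathsf A$ and $\mathsf B$ so that each lies between the two. Given the indicator of any one of them, either $X$ or $X'$ is constant.

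(ii) Draw $C=(C_1,\dots,C_k)$ anew from its conditional law given the triple, independently of $W$. Suppressing $Z$, we have

$$\hat I(W:X)\le\hat I(W:C_j)+\hat I(X':X|C_j)+\hat I(W:X|X',C_j)\le\hat I(W:C_j)+\hat I(W:X|X').$$

Independent variables are never redundant [3, Lemma 5], so $\sum_j\hat I(W:C_j)\le\hat I(W:C)\le\hat I(W:X,X')$. Sum over $j$. $\Box$

Next, let $\omega$ be independent of the template $\mathcal D$. Enlarge $\mathcal D$ by $\omega$ and finitely many functions of $\omega$. For each $T\in\mathcal D$, also add finitely many functions of $(\omega,T)$, called the *attachments* of $T$. To *lift* a scheme, put $\omega$ and its functions into every base, and let attachments accompany their data variable in $F$ and in $B$.

**Lemma 13 (lifting).** *A limit measure that follows the lifted scheme also follows the original one. Under it, $\omega$ is independent of the family of all variables of the original scheme.*

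Proof: At the start, $\hat I(\omega:\mathcal D,\mathcal H)=0$ by Definition 4(i). Every copy of a data variable, taken with its attachments and the functions of $\omega$, has the entropies of its original. The lifted base $B^+$ therefore satisfies $B^+\preceq(B,\omega)$. By induction on the steps,

$$\hat I(F':\text{earlier names},\omega\,|B)\le\hat I(F':B^+|B)=\hat I(F:\omega|B)=0.$$

This proves both claims. $\Box$

## B A distribution from entropies

**Proposition 14 (guessing inequality).** *Fix an integer $\beta\ge3$. For every admissible measure and every scheme, there are an extension $\hat I$ and a distribution $\mu$, both following the scheme, with the following property. Let $T$ be a data variable that is uniform on an alphabet of size $2^\beta$, let $\Pi$ be a family of data variables, and let $g(\Pi)$ be a guess of $T$ that may abstain. Then*

$$\hat I(T:\Pi)\ \ge\ \beta\,\big[\mu(g\text{ is right})-\mu(g\text{ is wrong})\big]-7. \tag{7}$$

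The idea is easiest to see for strings of samples. A sparse random signal $z$ is spread over the positions, and each data variable splits it into pieces according to its value. We measure a set of positions by the entropy of the signal on it. The proof shows, from entropies alone, that the different splittings have a common refinement.

Proof: **Step 1: the probes.** Let $T_1,\dots,T_m$ be the data variables, with alphabets $\Sigma_j$, and put $\Omega=\prod_j\Sigma_j$. Let $q=2^{\beta-2}$, let $k$ be large, and put $\rho=(qk)^k$. Take $\omega=(\omega_0,\dots,\omega_m)$ uniform on $[q]\times[\rho]^m$. For every value $p$ of $\omega$, put $\xi_j=1[\omega_j=p_j]$ for $0\le j\le m$, and

$$\zeta=(\xi_1,\dots,\xi_m),\qquad z=\xi_0\xi_1\cdots\xi_m,\qquad y_j=\xi_0\xi_j,\qquad \bar y_j=(1-\xi_0)\xi_j\qquad(j\ge1).$$

We suppress the dependence on $p$. Lift the scheme with these functions and with all attachments $z\,1[T=b]$ and $\xi_j1[T=b]$. Among the attachments of $T_j$, write

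$$z^{j,b}=z\,1[T_j=b],\qquad x^{j,b}=\xi_j\,1[T_j=b].$$

Using Lemma 12(i), enlarge the template so that $(\xi_0,y_j,\emptyset)$ and $(\xi_0,\bar y_j,y_j)$ are $k$-separated. For the second triple, take $\mathsf A=\{\xi_0=0\}$. For every $T$ that is uniform on $4q$ values, also make $(z,z\,1[T=b],\zeta)$ $2$-separated.

Admissibility gives a sequence that is true on this template, with $\mathcal H$ independent of it given $\mathcal B$. Carry out the lifted scheme on this sequence. The product formulas above hold only in the template, and we use only the entropy identities that they imply. The hidden variables play no further role, so all entropies below are finite.

Fix $p$, and put $\eta=\hat H(z|\zeta)=\rho^{-m}H(\xi_0)$. For $J\subseteq[m]$ and $a\in\prod_{j\in J}\Sigma_j$, define

$$\mu_p^J(a)=\eta^{-1}\,\hat H\big(z\,\big|\,\zeta,\ T_J,\ (z^{j,b})_{j\in J,\ b\ne a_j}\big),\qquad \mu_p=\mu_p^{[m]}. \tag{8}$$

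If $T_J=\mathcal D$, then (8) is the template probability of $a$. Moreover, (8) takes the same values on the data in $(B,F')$ as on the data in $(B,F)$.

We write $\approx$ and $\lesssim$ for relations with error $O(\eta/k)$, where the constant depends only on $|\Omega|$.

**Step 2: a grid of copies.** Call $\big(\xi_j,y_j,\bar y_j,(x^{j,b})_b\big)$ the $j$-th *group*. Let $\mathcal G$ consist of $T_{[m]}$, $\xi_0$, $z$, all groups and all $z^{j,b}$. We construct versions $\mathcal G_v$ for $v\in\prod_j(\Sigma_j\cup\{*\})$, each with the law of $\mathcal G=\mathcal G_{*\cdots*}$.

At stage $j=1,\dots,m$, and for each $b\in\Sigma_j$, copy jointly all versions constructed before stage $j$. The base consists of

- $T_{[m]}$, $\xi_0$ and all versions of the groups other than the $j$-th;
- $x^{j,b}$ and all versions of $z^{j,b}$ from before stage $j$.

The copy of $\mathcal G_v$ is called $\mathcal G_{v[j\to b]}$. Write $z_v$ for the version of $z$ in $\mathcal G_v$. Write $\xi_{j,b},y_{j,b},\bar y_{j,b}$ for the new versions of $\xi_j,y_j,\bar y_j$, and put $\Xi_j=(\xi_{j,b})_b$. We claim that

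$$\xi_j\preceq(T_j,\Xi_j),\qquad\text{and}\qquad T_{[m]},\ \xi_0\text{ and all }\xi_{j,b}\text{ are independent}. \tag{9}$$

The first claim follows from $\xi_j\preceq(x^{j,b})_b$ and $x^{j,b}\preceq(T_j,\xi_{j,b})$.

For the second, let $X$ consist of $T_{[m]}$, $\xi_0$ and the versions of $\xi_l$, $l\ne j$, present at stage $j$. By Lemma 13 and induction, $\xi_j$ is independent of $X$. The base for $b$ is determined by $(X,x^{j,b})$. Given everything that precedes it, $\xi_{j,b}$ therefore has entropy

$$\hat H(\xi_j|X,x^{j,b})\ \ge\ \hat H(\xi_j)-\hat H(x^{j,b}|T_j)=\big(1-\Pr(T_j=b)\big)H(\xi_j),$$

where the probability is that of the template. Summing over $b$ gives

$$\hat H(\Xi_j|X)=\hat H(\xi_j,\Xi_j|X)\ge|\Sigma_j|\,H(\xi_j).$$

Hence the $\xi_{j,b}$ are independent of each other and of $X$, which proves (9).

Put $M=(T_{[m]},\Xi_1,\dots,\Xi_m)$, and let a subscript $M$ denote conditioning on $M$. Since $\xi_0$ is independent of $M$,

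$$M_0\preceq M\ \text{ and }\ X\preceq(\xi_0,M_0)\quad\Longrightarrow\quad\hat H_M(X)=\hat H(X|M_0). \tag{10}$$

In particular, $\hat H_M(z_v)=\eta$ for every $v$.

If $v_j=*$, then $\mathcal G_v$ and $\mathcal G_{v[j\to b]}$ share their version of $z^{j,b}$. This holds after stage $j$ and is preserved by the later stages. Given $M$, it follows that $z_v$ is determined by $(z_{v[j\to b]})_b$. For $G\subseteq\Omega$ write $z_G=(z_v)_{v\in G}$, and put $\Omega_{j,b}=\{v\in\Omega:v_j=b\}$. Iterating the preceding observation gives

$$z^{j,b}\preceq(M,z_{\Omega_{j,b}}),\qquad z\preceq(M,z_\Omega). \tag{11}$$

**Step 3: additivity.** Fix $j$ and $b$. Let $M'$ be $M$ without $\xi_{j,b}$, and put $W=(M',z_{\Omega\setminus\Omega_{j,b}})$. Then $W\preceq(\xi_0,M')$, so $\hat I(W:\xi_{j,b}|\xi_0)=0$ by (9). Two applications of (6) give

$$k\,\hat I(W:y_{j,b})\le\hat I(W:\xi_0),\qquad k\,\hat I(W:\bar y_{j,b}|y_{j,b})\le\hat I(W:\xi_0).$$

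Also, $\hat I(W:\xi_0)\le\hat H(z_{\Omega\setminus\Omega_{j,b}}|M')\le|\Omega|\eta$. The pair $(y_{j,b},\bar y_{j,b})$ determines $\xi_{j,b}$, and together with $M'$ it determines $z_{\Omega_{j,b}}$. Therefore

$$\hat I_M\big(z_{\Omega_{j,b}}:z_{\Omega\setminus\Omega_{j,b}}\big)\ \le\ 2|\Omega|\eta/k. \tag{12}$$

The same bound holds after further conditioning on $z$. Indeed, given $M$, the variable $z$ is equivalent to $(z^{j,b'})_{b'}$. By (11), each of these pieces is determined by one of the two arguments in (12). Conditioning on a function of one argument does not increase mutual information.

Every subset of $\Omega$ with at least two elements is split by some $\Omega_{j,b}$. Induction on $|G|$ gives $\hat H_M(z_G)\approx\sum_{v\in G}\hat H_M(z_v)$, and the same holds given $z$. Put $\psi(G)=\hat I_M(z:z_G)$. Subtracting the two relations and using (11), we obtain

$$\psi(G)\approx\sum_{v\in G}\psi(\{v\}),\qquad\psi(\Omega)=\eta,\qquad\hat H_M(z|z_{\Omega\setminus G})\approx\psi(G). \tag{13}$$

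We also obtain $\hat I_M(z_G:z_{\Omega\setminus G}|z)\approx0$.

**Step 4: the marginals.** Let $G=\{v\in\Omega:v_J=a\}$. By (10), (11) and (13),

$$\eta\,\mu_p^J(a)\ \ge\ \hat H_M(z|z_{\Omega\setminus G})\approx\psi(G).$$

For any $X$, the chain rule gives $\sum_b\hat H_M\big(z|X,(z^{j,b'})_{b'\ne b}\big)\le\hat H_M(z|X)$. Applying this successively for $j\in J$ shows that $\sum_a\mu_p^J(a)\le1$. The lower bounds $\psi(G)$ already sum to approximately $\eta$, so each is approximately attained. Hence

$$\eta\,\mu_p(G)\approx\psi(G)\ \text{ for all }G\subseteq\Omega,\qquad \eta\,\mu_p^J(a)\approx\eta\,\mu_p(v_J=a). \tag{14}$$

Let $\mu^{(k)}$ be the average of $\mu_p$ over $p$. By (14) and the remarks after (8), it has mass one and follows the scheme, up to errors $O(1/k)$.

**Step 5: guessing.** Let $T=T_l$ and $\Pi=T_J$, and fix a value $b$ of $T$. Put

$$z'=z^{l,b},\qquad G=\{v\in\Omega:g(v_J)=b\},\qquad G'=G\cap\Omega_{l,b}.$$

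Let $D$ be the family of those $z_v$ with $v_J\in g^{-1}(b)$ and $v_j=*$ for $j\notin J$. Given $M$, the family $D$ is determined by $z_G$, and $z$ is determined by $(D,z_{\Omega\setminus G})$. Put $W=(T_J,\Xi_J,D)$. Inequality (6) for the $2$-separated triple $(z,z',\zeta)$ gives

$$\hat I(W:z|\zeta)\ \le\ \hat I(W:z'|z,\zeta)+2\,\hat I(W:z|z',\zeta). \tag{15}$$

We estimate its three terms. For the left side, (10) and (13) give

$$\hat I(W:z|\zeta)\ge\hat I_M(D:z)\ge\hat I_M(D:z|z_{\Omega\setminus G})-\hat I_M(z_G:z_{\Omega\setminus G}|z)\approx\psi(G).$$

For the first term on the right, we have

$$\hat I(W:z'|z,\zeta)\le\hat I(T_J,\Xi_J:z'|\xi_0,\zeta)=\hat I(T_J:z'|\xi_0,\zeta)\le\hat I(\Pi:z'|\omega).$$

The first inequality uses $W\preceq(\xi_0,\zeta,T_J,\Xi_J)$ and the template identity $I(\xi_0:z'|z,\zeta)=0$. The last uses the template identity $I(\omega:z'|\xi_0,\zeta)=0$. For the equality, (9) shows that $\Xi_J$ is independent of $\big(T_{[m]},\xi_0,(\xi_j)_{j\notin J}\big)$ and that $(\xi_j)_{j\in J}\preceq(T_J,\Xi_J)$. Hence $\hat I(\Xi_J:T|T_J,\xi_0,\zeta)=0$.

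For the last term of (15), relation (10) gives

$$\hat I(W:z|z',\zeta)\le\hat I(M,z_G:z|z',\zeta)=I(T:z|z',\zeta)+\psi(G)-\hat I_M(z_G:z').$$

Given $M$, the variable $z$ is determined by $(z',z_{\Omega\setminus\Omega_{l,b}})$. By (11) and (12), this implies $\psi(G')\lesssim\hat I_M(z_{G'}:z')\le\hat I_M(z_G:z')$.

The template quantity $I(T:z|z',\zeta)$ receives a contribution only when $\zeta=(1,\dots,1)$ and $z'=0$. In that case $(T,\xi_0)$ has a product law conditioned on an event of probability $1-\pi$, where $\pi=1/(4q^2)$. Therefore

$$I(T:z|z',\zeta)\le\rho^{-m}(1-\pi)\log\frac1{1-\pi}\le\rho^{-m}\pi\log e.$$

Substituting these estimates into (15) and using (14), we find

$$\eta\,\big[\mu_p(G')-\mu_p(G\setminus G')\big]\ \lesssim\ \hat I(\Pi:z'|\omega)+2\rho^{-m}\pi\log e. \tag{16}$$

**Step 6: summation.** Sum (16) over the $4q^2\rho^m$ pairs $(p,b)$, and let $H_2$ denote binary entropy. The variables $z'$ together determine $T$, and $\omega$ is independent of $(T,\Pi)$. Hence

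$$\sum_{p,b}\hat I(\Pi:z'|\omega)\le2^\beta H_2(2^{-\beta})-\hat H(T|\Pi)\le\hat I(T:\Pi)+\log e.$$

Since $\sum_p\eta=qH_2(1/q)$, we obtain

$$qH_2(1/q)\,\big[\mu^{(k)}(\text{right})-\mu^{(k)}(\text{wrong})\big]\le\hat I(T:\Pi)+3\log e+O(1/k).$$

The factor $qH_2(1/q)$ lies between $\beta-2$ and $\beta$, and $2+3\log e<7$. Let $k\to\infty$ along a subsequence on which both $\mu^{(k)}$ and the restriction of $\hat I$ to the original scheme converge. The limits follow the scheme and satisfy (7). $\Box$

## C Proof of Theorem 5

We first pass from guesses to likelihoods. We then remove the additive error by applying the result to a long key.

**Lemma 15 (likelihood bound).** *Let $\hat I$ and $\mu$ satisfy (7). Let $X$ be a data variable that is uniform on $[2^\beta]^d$. Suppose that all functions of $X$ into $[2^\beta]$ are data variables, and that $\hat I$ and $\mu$ agree with the template on $X$ and these functions. Let $\nu(x|\Pi)$ be a conditional distribution whose score $s=\log\big(2^{\beta d}\nu(X|\Pi)\big)$ is at most $\Lambda$, where $0\le\Lambda\le\beta d$. Then*

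$$\hat I(X:\Pi)\ \ge\ \mathbb E_\mu\max(s,0)-2\beta-8\Lambda/\beta.$$

Proof: Apply a uniformly random permutation to the alphabet of $X$, and let $X_1,\dots,X_d$ be the digits of the result. For $1\le j\le\Lambda/\beta$, list the values $x$ with $\nu(x|\Pi)\ge2^{\beta(j+1-d)}$. The list has at most $2^{\beta(d-j-1)}$ members, and it contains $X$ exactly when $s\ge\beta(j+1)$.

Given $(\Pi,X_{>j})$, guess $X_j$ from the first list member whose last $d-j$ digits match, and abstain if there is none. A member other than $X$ matches with probability at most $2^{-\beta}$. Averaging (7) over the permutation gives

$$\mathbb E\,\hat I(X_j:\Pi,X_{>j})\ \ge\ \beta\,\mu\big(s\ge\beta(j+1)\big)-8.$$

For every permutation, $\hat I(X:\Pi)=\sum_j\hat I(X_j:\Pi,X_{>j})$. Sum over $j\le\Lambda/\beta$. $\Box$

Proof of Theorem 5: Embed all data alphabets in the group $\{0,1\}^r$. Let $\beta\ge4$ be a power of two, put $\ell=\beta^2$, and let $K$ be a large power of $2^\beta$. Take a key $\theta=(\theta_1,\dots,\theta_K)$ uniform on $(\{0,1\}^r)^K$ and an independent position $u$ uniform on $[K]$.

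Lift the scheme with $\omega=(\theta,u)$. As functions of $\omega$, take $\theta$, $u$ and all functions of either one into $[2^\beta]$. Give each data variable $T$ the attachment $w_T=T+\theta_u$. For every pair $(T,\Pi)$ of the original scheme, append $\ell$ steps, each of which copies $T$, $w_T$, $u$ and the functions of $u$ over the base $(\Pi,\theta)$. We may assume that $T\notin\Pi$.

Apply Proposition 14 to this enlarged scheme. Fix $(T,\Pi)$, and denote the appended copies by $T^j,w^j,u^j$. By Lemma 13, $(\theta,u)$ is independent of $(T,\Pi)$. Put $\Pi^*=\big(\Pi,(u^j,w^j)_{j\le\ell}\big)$. Then

$$\hat I(\theta:\Pi^*)\le\ell(\log K+r)-\ell\,\hat H(u,w_T|\theta,\Pi)=\ell\big(r-\hat H(T|\Pi)\big). \tag{17}$$

Under $\mu$, the positions rarely repeat. Indeed, $\hat I(u^j:u^{<j})=0$. For $j\ge2$, apply Lemma 15 to $u^j$, with $\nu$ uniform on the earlier positions and $\Lambda=\log K$. This gives

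$$\mu\big(u^j\in\{u^1,\dots,u^{j-1}\}\big)\,\log(K/\ell)\le2\beta+8(\log K)/\beta.$$

For large $K$, the probability of a repetition is therefore at most $9/\beta$.

Now define $\nu(\theta|\Pi^*)$ as a product law on the entries of the key. If $u^j$ is the first occurrence of a position, let that entry be $w^j$ plus a draw from $\mu(T=\cdot\,|\Pi)$. Let all other entries be uniform. Under $\mu$, we have $w^j=T^j+\theta_{u^j}$, and $(T^j,\Pi)$ has the law of $(T,\Pi)$. The score is thus the sum of $r+\log\mu(T^j|\Pi)$ over the first occurrences. It is at most $\ell r$, and its expectation is at least

$$\ell r(1-9/\beta)-\ell H_\mu(T|\Pi).$$

Lemma 15 and (17) now give

$$\hat H(T|\Pi)\ \le\ H_\mu(T|\Pi)+(17r+2)/\beta.$$

This holds for all pairs $(T,\Pi)$ with the same $\hat I$ and $\mu$. Restrict both to the original scheme, and let $\beta\to\infty$ along a convergent subsequence. $\Box$

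## D Proof of Theorem 8

Take $\mathcal B=(O,Y)$, $\mathcal H=(A,U)$ and $\phi=I(Y:A)$. By Lemmas 3 and 7, it suffices to show that $\hat I(Y:A)\ge C_{\mathcal K}(O,Y)$ for every admissible measure with $\delta=0$.

In the template, write $Y=f(O,E)$ with $E$ independent of $O$, and put $\mathcal D=(O_1,\dots,O_n,Y,E)$. List the variables $U_S$ and $E$ as *generators* $V_1,\dots,V_d$. Give every name a label, as follows:

- $A$ has the empty label, and $V_e$ has the label $\{e\}$;
- $O_j$ has the indices of the $U_S$ with $S\ni j$;
- $Y$ has the label $[d]$.

At stage $e=1,\dots,d$, make $t-1$ copies of all names whose label contains $e$, over the base of all other names. Copies inherit labels. This produces a version $X^\tau$ of each original name for every $\tau\in[t]^d$, and $X^\tau$ depends only on the coordinates of $\tau$ in its label. Let $\hat I$ and $\mu$ be given by Theorem 5. Under $\mu$, every $(O^\tau,Y^\tau,E^\tau)$ has the template law.

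Since $\delta=0$ and $\hat I(\mathcal H:\mathcal D|\mathcal B)=0$, we have $\hat I(\mathcal H:E|O)=0$. Hence $A,V_1,\dots,V_d$ are independent under $\hat I$. Every variable is determined by $A$ and its versions of the generators in its label. At stage $e$, the generator $V_e$ is therefore independent of the base, and each of its copies is independent of everything earlier. By induction, $A$ and all versions of all generators are independent.

This has two consequences by (2). First, the $t$ versions of $E$ are independent under $\mu$. Second, suppose that $\tau_1,\dots,\tau_\ell$ differ pairwise in every coordinate. Then the $Y^{\tau_j}$ are independent given $A$ under $\hat I$, so

$$H_\mu(Y^{\tau_1},\dots,Y^{\tau_\ell})\ \ge\ \sum_j\hat H\big(Y^{\tau_j}\,|\,Y^{\tau_1},\dots,Y^{\tau_{j-1}}\big)\ \ge\ \ell\,\hat H(Y|A). \tag{18}$$

For an assignment $v$ of values to all data variables, let $Q_v$ be the law of $O^\tau$ when $\tau$ is uniform. The coordinates of $\tau$ act as independent sources, so $Q_v\in\mathcal M$. Moreover, $\sum_v\mu(v)Q_v=P$. Given $v$, the value $E^\tau$ is independent of $O^\tau$. Its law is the empirical distribution of the $t$ versions of $E$, which converges in probability to the law of $E$. By continuity of entropy and (4), as $t\to\infty$,

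$$H(Y^\tau|v)=\sum_v\mu(v)H_{Q_v}(Y)+o(1)\le H(Y)-C_{\mathcal K}(O,Y)+o(1).$$

Finally, draw $v$ from $\mu$, and draw $\tau_1,\dots,\tau_\ell$ independently and uniformly. They differ pairwise in every coordinate with probability at least $1-d\ell^2/t$. Given $v$, the values $Y^{\tau_j}$ are independent and identically distributed. Their information about $v$ is therefore at most the entropy of their empirical distribution, which is at most $|\Sigma_Y|\log(\ell+1)$, where $\Sigma_Y$ is the alphabet of $Y$. Comparing with (18) gives

$$\Big(1-\frac{d\ell^2}t\Big)\,\ell\,\hat H(Y|A)\ \le\ \ell\,\big(H(Y)-C_{\mathcal K}(O,Y)+o(1)\big)+|\Sigma_Y|\log(\ell+1).$$

Let $t\to\infty$, divide by $\ell$, and let $\ell\to\infty$. $\Box$

## E Proof of Theorem 10

Take $\mathcal B=O$, one hidden name $W$, and $\delta=0$. By Lemma 3, applied to the negative of the redundancy, it suffices to show that every admissible measure satisfies

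$$\sum_S\lambda_S\hat I(W:O_S)-\hat I(W:O)\le R_\lambda(O). \tag{19}$$

Let $E$ be uniform on $[t]$ and independent of $O$. For $0\le s\le t$, let $P_s$ equal $(E,O)$ if $E\le s$, and a blank symbol otherwise. Put $\sigma_s=1[E=s]$. The template $\mathcal D$ contains these variables and a single name for each $O_S$, including $O$ itself.

At step $s=1,\dots,t-1$, copy the family $(O_S)_S$ over the base $(W,P_0,\dots,P_s,O^{<s})$. Here $O^s$ and $O_S^s$ denote the copies, and $O^{<s}=(O^1,\dots,O^{s-1})$. Let $\hat I$ and $\mu$ be given by Theorem 5. The chain rule over the earlier steps, together with $\hat I(W:\mathcal D|O)=0$, gives

$$\hat I(O^{<s}:\mathcal D\,|\,W,P_{s-1})=0,\qquad\hat I(W,O^{<s}:\mathcal D\,|\,O,P_{s-1})=0. \tag{20}$$

By (2) and (20), $H_\mu(E|O,P_{s-1},O^{<s})\ge H(E|O,P_{s-1})$. Thus under $\mu$, given $E\ge s$, the variable $E$ is independent of $(O,O^{<s})$. Put $\nu=\mu(\cdot\,|E=t)$. Under $\nu$, the variable $O$ has its original law.

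Since $\mu$ follows the scheme, $(P_s,O^{<s},O^s)$ has the law of $(P_s,O^{<s},O)$. It follows that $O^s=O$ whenever $E\le s$, and that $(O^{<s},O^s)$ and $(O^{<s},O)$ have the same law under $\nu$.

Define a reference $\tilde W=(s,O^{<s})$ under $\nu$, with $s$ independent and uniform on $[t]$. For the whole of $O$, relations (20) and (2) give

$$\hat H(O|W)=\sum_s\hat H(P_s|W,E,P_{s-1},O^{<s})\le\sum_sH_\mu(P_s|E,P_{s-1},O^{<s})=H(O|\tilde W). \tag{21}$$

For the parts we need the opposite inequality. Fix $S$ and $s<t$, and put $X=(O,P_{s-1},O^{<s})$. By (20), $H_\mu(\sigma_s|X)\le\hat H(\sigma_s|X,W)$. By (2), $H_\mu(\sigma_s|X,O_S^s)\ge\hat H(\sigma_s|X,W,O_S^s)$. Hence

$$I_\mu(\sigma_s:O^s_S|X)\le\hat I(\sigma_s:O^s_S|X,W)\le\hat H(O_S|W,P_{s-1})-\hat H(O_S|W,P_s). \tag{22}$$

For the last inequality, bound $\hat H(O^s_S|X,W)$ above by conditioning only on $(W,P_{s-1})$. Bound $\hat H(O^s_S|X,W,\sigma_s)$ below by conditioning on all earlier names, and then use the properties of the copy and (20). The right sides of (22) sum to at most $\hat H(O_S|W)$.

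Put $\gamma_s=1/(t-s+1)$ and $\pi_s=\nu(O_S^s=O_S\,|\,O,O^{<s})$. Given $X$ and $E\ge s$, the event $O^s_S=O_S$ has probability $\gamma_s+(1-\gamma_s)\pi_s$, and it is certain if $\sigma_s=1$. Write the left side of (22) as an average of relative entropies, and keep only the terms with $\sigma_s=1$. This gives

$$\hat H(O_S|W)\ \ge\ \frac1t\sum_{s<t}\mathbb E_\nu\big[-\log\big(\gamma_s+(1-\gamma_s)\pi_s\big)\big]. \tag{23}$$

Let $\bar\pi_s$ be the $\nu$-probability of the realized value of $O_S$ given $O^{<s}$. The chain rule gives $\sum_{s<t}I_\nu(O:O^s|O^{<s})\le H(O)$. Since $O^s$ and $O$ have the same law given $O^{<s}$, Pinsker's inequality yields

$$\frac1t\sum_{s<t}\big(\gamma_s+\mathbb E_\nu|\pi_s-\bar\pi_s|\big)\longrightarrow0\qquad(t\to\infty).$$

In (23), replace $-\log x$ by the smaller Lipschitz function $-\log\max(x,u)$, where $0<u<1$. Its expectation at $\bar\pi_s$ is at least $H_\nu(O_S|O^{<s})-|\Sigma_O|\,u\log e$, where $\Sigma_O$ is the alphabet of $O$. As $u$ is arbitrary, we obtain

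$$\hat H(O_S|W)\ge H(O_S|\tilde W)-o(1)\qquad(t\to\infty).$$

Together with (21), this shows that the left side of (19) is at most the redundancy of the reference $\tilde W$ plus $o(1)$. This proves (19). $\Box$
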